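# The Efficient LoRA Learning Rate Ratio Is Width over the Square Root of Stable Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

LoRA+ (Hayou, Ghosh and Yu, 2024a) trains the adapter matrices of a width-$n$ layer with learning rates $\eta_A=\Theta(1/n)$ and $\eta_B=\Theta(1)$. This rule comes from an informal analysis of Adam on a single sample. We prove a theorem for any number of samples, with assumptions on the pretrained model only. The efficient ratio is $\eta_B/\eta_A=\Theta(n/\sqrt s)$, where $s$ is the stable rank of the layer's inputs. The case $s=1$ gives a rigorous version of the LoRA+ theorem, but every order between $\sqrt n$ and $n$ occurs. The correction also matters for the loss. On a regression problem with $N$ samples, our scaling reaches any fixed accuracy in a number of steps independent of $n$ and $N$, whereas the LoRA+ scaling needs $\Omega(\sqrt N)$ steps to make any fixed progress.

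## 1 Introduction

Low Rank Adaptation (LoRA; Hu et al., 2021) finetunes a layer by adding a trainable product $BA$ to its frozen weights. The main theorem of Hayou et al. (2024a) concerns the learning rates of these two matrices under Adam. It states that equal rates cannot make both matrices contribute to stable feature learning, while $\eta_A=\Theta(1/n)$ and $\eta_B=\Theta(1)$ can.

That theorem treats one sample and one trainable layer. Its argument assumes that the processed gradient $g_A$ and the layer input $Z$ satisfy $g_AZ=\Theta(n)$ at every step, and that sums never cancel. The authors expect the same conclusion for batched gradients, and they leave open how the ratio depends on the model and the task. In practice, however, a batch often contains as many tokens as the layer has coordinates. We show that the ratio can then have a different order.

**Related Work.** Later scaling analyses of LoRA keep the single sample or the alignment assumption. They address initialization (Hayou et al., 2024b), rank (Chen et al., 2026) and weight shrinkage (Wu et al., 2026). The closest is Liao and Yu (2026). They give sufficient conditions for alignment under Adam with a fixed input, and obtain efficiency at ratio $n$ under non-cancellation hypotheses on the trajectory. They also report that the alignment condition does not hold in general for batches.

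Outside LoRA, Everett et al. (2024) measure intermediate alignment exponents. Kosson et al. (2025) derive a dependence of alignment on batch size for SGD with random inputs and gradients, a precursor of the calculation in Section 3. Stable rank appears in Yang et al. (2023) and in Davis and Drusvyatskiy (2025), who show that it is bounded for many post-activation matrices.

As in LoRA+, we keep the adapter multiplier fixed and require $AZ$ to stay bounded. Otherwise the ratio can be traded for the multiplier (Schulman et al., 2025) or for large internal features (Hayou et al., 2024b).

**Contributions.** Theorem 1 shows that the ratio $n/\sqrt s$ is necessary and sufficient for efficiency, for general architectures and for Adam with momentum. Nothing is assumed about the training trajectory. The theorem also shows that each matrix lowers the loss, to first order, by an amount independent of width. Theorem 2 bounds the number of steps lost by using another ratio. Corollary 1 extends sufficiency to several adapters trained together.

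## 2 Setup and Definitions

**Notation.** For a vector or matrix, $\|X\|$ is the root mean square of the entries and $\langle X,Y\rangle$ is the mean of the entrywise products. We write $|x|_p$ for the $\ell_p$ norm, and $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the usual matrix norms. For a random array, $X=\Theta(1)$ means $\mathbb E\|X\|^2=\Theta(1)$ as $n\to\infty$, and likewise for $O(1)$. The rank $r$ is fixed. The number $N$ of samples or tokens may depend on $n$ in any way.

**The LoRA layer.** The columns of $Z\in\mathbb R^{n\times N}$ are the inputs of the adapted layer. Its output is $W^*Z+Z_B$, where
$$Z_A=AZ,\qquad Z_B=BZ_A,\qquad A\in\mathbb R^{r\times n},\quad B\in\mathbb R^{n\times r}.$$
The rest of the network and the labels enter through a continuously differentiable loss $\mathcal L(Z_B)$. The backpropagated signal is $D(X)=nN\,\nabla\mathcal L(X)$, so that $d\mathcal L=\langle D(X),dX\rangle$. We write $D=D(0)$, $D_t=D(Z_B^t)$ and $\mathcal L_t=\mathcal L(Z_B^t)$.

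We normalize $\|Z\|=\|D\|=1$. Adam ignores the scale of the loss, and other order-one factors can be absorbed into $\mathcal L$. The two initializations are those of LoRA+:

- `Init[1]`: $B_0=0$, and $A_0$ has independent $\mathcal N(0,1/n)$ entries.
- `Init[2]`: $A_0=0$, and $B_0$ has independent $\mathcal N(0,1)$ entries.

**Definition 1 (Stable rank and gain).** The stable rank and the gain of the layer input are
$$s=\frac{\|Z\|_F^2}{\|Z\|_{\rm op}^2}\in[1,\min(n,N)],\qquad \kappa=\frac n{\sqrt s}.$$
Equivalently, $\kappa$ is the smallest number such that $\|a^\top Z\|\le\kappa\|a\|$ for all $a\in\mathbb R^n$.

**Optimizer.** We use full-batch, bias-corrected Adam (Kingma and Ba, 2015) with zero stabilizer. For a scalar sequence $x$, let
$$m_t(x)=\frac{\sum_{k=1}^t\beta_1^{t-k}x_k}{\sum_{k=1}^t\beta_1^{t-k}},\qquad \sigma_t(x)^2=\frac{\sum_{k=1}^t\beta_2^{t-k}x_k^2}{\sum_{k=1}^t\beta_2^{t-k}}.$$
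A parameter with negative gradients $x_1,\dots,x_t$ moves by its learning rate times the *Adam direction* $m_t(x)/\sigma_t(x)$, where $0/0=0$. We assume $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$, or else $\beta_1=\beta_2=0$ (sign descent). Put
$$\vartheta=\frac{\sqrt{1+\beta_2}}{1+\beta_1}.$$
The default parameters $(0.9,0.999)$ give $\vartheta<0.75$.

We allow one drop in the learning rates, by a factor $\tau\in(0,1]$ independent of $n$. The first update of each matrix uses $\eta_A$ or $\eta_B$, and later updates use $\tau\eta_A$ or $\tau\eta_B$. The randomly initialized matrix has zero gradient at step 1, so its first update is at step 2. Constant learning rates correspond to $\tau=1$.

## 3 An Intuitive Analysis with Many Samples

Consider regression through a frozen linear readout:
$$\mathcal L(X)=\tfrac12\left\|\tfrac1n v^\top X-y\right\|^2,\qquad v\in\{\pm1\}^n,\quad y\in\mathbb R^{1\times N},\quad\|y\|=1.\tag{1}$$
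Here $v$ and $y$ are deterministic, and $Z$ is a standard Gaussian matrix rescaled to $\|Z\|=1$. We take $N\to\infty$ with $N\le n/4$, and use `Init[1]`. The initial loss is $1/2$. With probability tending to one, $s=\Theta(N)$ and $\kappa=\Theta(n/\sqrt N)$.

The first update of a row of $A$ is a multiple of $u=\operatorname{sign}(Ze^\top)$, where $e$ is the residual. Definition 1 gives $\|u^\top Z\|\le\kappa$. In the other direction, $\langle u^\top Z,e\rangle=|Ze^\top|_1/N$ is of order $\kappa\|e\|$. So $g_AZ$ has size $n/\sqrt N$, because one sign vector cannot align fully with $N$ nearly orthogonal inputs. A rate $\eta_A=\Theta(1/n)$ therefore leaves $A$ almost frozen.

**Proposition 1 (The LoRA+ scaling stalls).** *In model (1), let $\eta_A=O(1/n)$ and let $\eta_B$ be arbitrary. For each $\varepsilon>0$, with probability tending to one, the loss stays above $1/2-\varepsilon$ for $\Omega(\sqrt N)$ steps.*

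**Proposition 2 (The ratio $\kappa$ fits the data).** *In model (1), for all $\varepsilon,\rho\in(0,1)$ there are $c_A,c_B,\tau,T$, independent of $n$ and $N$, with the following property. If $\eta_A=c_A/\kappa$, $\eta_B=c_B$ and $n$ is large, then $\min_{t\le T}\mathcal L_t\le\varepsilon$ with probability at least $1-\rho$.*

When $N$ is proportional to $n$, the two step counts differ by a factor $\Omega(\sqrt n)$. All proofs are in Appendix A.

## 4 Stability and Feature Learning for Any Number of Samples

We now turn to general networks. The feature update splits as
$$Z_B^t-Z_B^{t-1}=\underbrace{B_{t-1}\,\Delta A_t\,Z}_{\delta_t^1}+\underbrace{\Delta B_t\,A_{t-1}Z}_{\delta_t^2}+\underbrace{\Delta B_t\,\Delta A_t\,Z}_{\delta_t^3}.$$

**Definition 2 (Stability and efficiency).** Fix a horizon $T\ge3$. Finetuning is *stable* if $Z_A^t,Z_B^t=O(1)$ for $t\le T$. It is *efficient* if it is stable and $\delta_t^1,\delta_t^2=\Theta(1)$ for $3\le t\le T$.

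These are the notions of Hayou et al. (2024a), except that we start at step 3, when both matrices have already moved. Part (c) of Theorem 1 covers step 2 in their setting under `Init[1]`.

**Assumption 1 (Continuity).** There is a nondecreasing function $\omega$, independent of $n$, with $\omega(0+)=0$ and $\|D(X)-D\|\le\omega(\|X\|)$.

The second assumption concerns the normalized gradient of the pretrained weight matrix,
$$K=\frac{DZ^\top}{\|D\|_F\|Z\|_{\rm op}},\qquad\text{which always satisfies }\|K\|_F\le1.$$

**Assumption 2 (Nondegenerate task).** There are constants $\gamma,\Gamma>0$ such that
$$\|K\|_{\rm op}\ge\gamma,\qquad\sum_j|K_{j:}|_2^4\le\frac\Gamma n,\qquad\sum_j|K_{:j}|_2^4\le\frac\Gamma n.$$
Also, $s$ is either bounded or tends to infinity, which can always be arranged by passing to a subsequence.

In words, the task has signal along the strong input directions, and the gradient is not concentrated on a few neurons. For $N=1$ we have $\|K\|_{\rm op}=1$, and the assumption only asks that the entries of $Z$ and $D$ have bounded mean fourth powers. Model (1) satisfies both assumptions with $s=\Theta(N)$, with probability tending to one.

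For deep examples, consider a network of fixed depth $L$ with $\bar Z^l=W_lZ^l$, $Z^{l+1}=\phi(\bar Z^l)$ and loss $F(Z^{L+1})$. Let $V^l$ and $D^l$ be $nN$ times the gradients with respect to $Z^l$ and $\bar Z^l$. Call the network *regular* if the following hold:

- $\|W_l\|_{\rm op}=O(1)$, and $\phi'$ is bounded and Lipschitz.
- The map $nN\,\nabla F$ is $O(1)$-Lipschitz for $\|\cdot\|$.
- At the pretrained weights, $\|Z^l\|,\|D^l\|=\Theta(1)$ and the entries of $V^l$ have bounded mean fourth power.

The pretrained weights need not be random.

**Proposition 3 (Checking the assumptions).** *Every layer of a regular network satisfies Assumption 1. In any network, suppose that the entries of $Z$ and $D$ have bounded mean fourth powers and $\|DZ^\top/N\|=\Omega(1)$. Then Assumption 2 holds and $s=O(1)$.*

We can now state the main result.

**Theorem 1 (Efficient LoRA).** *Let Assumptions 1 and 2 hold, and use either initialization.*

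*(a) Necessity. There is $c_0>0$ such that, whenever $\eta_B\le c_0$, stability implies $\eta_A=O(1/\kappa)$ and efficiency implies*
$$\eta_A=\Theta(\sqrt s/n),\qquad\eta_B=\Theta(1).$$
*In particular, $\eta_A=\eta_B$ is not efficient. Under `Init[2]`, $c_0$ may be any constant, and the stability implication needs no restriction on $\eta_B$. Under `Init[1]` with bounded $N$, neither implication needs the restriction.*

*(b) Sufficiency. For each $\rho\in(0,1)$ there are positive constants $c_A,c_B,\tau_0,c$ such that $\eta_A=c_A/\kappa$ and $\eta_B=c_B$ are efficient for every fixed $\tau\le\tau_0$. Moreover, for large $n$, with probability at least $1-\rho$,*
$$-\langle D_{t-1},\delta_t^i\rangle\ge c\tau\quad(i=1,2,\ \ 3\le t\le T),\qquad\mathcal L_t\le\mathcal L_0-c\quad(2\le t\le T).$$

*(c) Constant learning rates. One may take $\tau_0=1$ in each of the following cases.*

- *The initialization is `Init[1]` and $s$ is bounded. The bounds on $\delta_t^i$ then hold at $t=2$ as well.*
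- *The matrix $DZ^\top$ has rank one and $\vartheta<1$.*

For $N=1$ under `Init[1]`, this proves both claims of the LoRA+ theorem, with suitable constant learning rates and at all steps $1<t\le T$. The ratio $n$ remains correct for any $N$ as long as $s$ is bounded. When $s\to\infty$, it is inefficient. The theorem leads to the following rule, which can be evaluated from one forward pass.

> **Stable rank rule.** Set $\eta_B=\lambda\eta_A$, with $\lambda$ proportional to $n\,\|Z\|_{\rm op}/\|Z\|_F$.

**Cancellation can occur.** Part (b) would be false with $\tau_0=1$ in general, even for one sample. Take sign descent, `Init[2]`, $N=r=1$, $Z=\mathbf 1$ and $\mathcal L(X)=\frac12\|X-\mathbf 1\|^2$. Let $\eta_A=c_A/n$ and $\eta_B=c_B$ for any positive constants. Then $Z_A^1=c_A\operatorname{sign}(B_0^\top\mathbf 1)$. Each entry of the next gradient of $A$ is a positive multiple of $|B_0|_2^2Z_A^1-B_0^\top\mathbf 1$, which has the sign of $Z_A^1$ with probability tending to one. In that event $Z_A^2=0$ and $\delta_3^2=0$. Since $\delta_3^2$ is bounded, $\mathbb E\|\delta_3^2\|^2\to0$.

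**The cost of another ratio.** The next result holds at every horizon and uses neither assumption.

**Theorem 2 (Lower bound on the number of steps).** *Let $\mathcal L$ be convex, let $s\to\infty$, and use `Init[1]`. For all $\varepsilon,M>0$ there is $c>0$ such that the following holds with probability tending to one. For all learning rate schedules bounded by $\eta_A$ and $\eta_B$, every step $t$ with $\mathcal L_t\le\mathcal L_0-\varepsilon$ satisfies*
$$t\ge\frac c{\kappa\eta_A}\ \text{ if }\|Z_B^t\|\le M,\qquad\qquad t\ge\frac c{\eta_B}\ \text{ if }\|Z_A^t\|\le M.$$

Under the hypotheses of both theorems, consider a stable run with $\eta_B\le c_0$ and ratio $\lambda$. It has $\eta_A\le c_0/\lambda$ and $\eta_B=O(\lambda/\kappa)$. It therefore needs $\Omega(\max(\lambda/\kappa,\kappa/\lambda))$ steps to lower the loss by a constant with bounded features. This is $\Omega(\sqrt s)$ for the ratio $n$ and $\Omega(n/\sqrt s)$ for equal rates. At ratio $\Theta(\kappa)$, two steps suffice.

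**Several trainable layers.** When adapters are trained together, their inputs change. We then compute $\delta_t^i$ with the layer input at step $t-1$. The gain $\kappa_l$ of layer $l$ is still evaluated at the pretrained model.

**Corollary 1 (Simultaneous training).** *Train adapters on any set of layers of a regular network, from `Init[2]`. Suppose that each adapted layer satisfies Assumption 2, and that all except possibly the first have bounded stable rank. For each $\rho\in(0,1)$ there are positive constants $c_A,c_B,\tau,c,C$ with the following property. With rates $c_A/\kappa_l$ and $c_B$ in layer $l$, for large $n$ and with probability at least $1-\rho$, every adapter satisfies*
$$\|Z_A^t\|,\|Z_B^t\|\le C\quad(t\le T),\qquad c\le\|\delta_t^i\|\le C\quad(i=1,2,\ \ 3\le t\le T).$$

## 5 Conclusion and Limitations

The efficient ratio of the LoRA learning rates is $n/\sqrt s$. This confirms the LoRA+ scaling for inputs of bounded stable rank and corrects it for other inputs, where the correction can save a polynomial factor in training time.

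The results concern training loss at fixed rank, for full-batch Adam with zero stabilizer, and we report no experiments. The constants in Theorem 1(b) are small and depend on $T$, so the prefactor of the ratio still needs tuning. Assumption 2 excludes tasks whose signal lies only in weak input directions. Outside the two cases of Theorem 1(c), we do not know whether default Adam needs the drop in learning rate. Simultaneous training is treated only under `Init[2]`.

## Appendix A. Proofs

We bound $\delta_t^i$ from below by pairing it with the backpropagated signal. Appendix B of Hayou et al. (2024a) considers this pairing heuristically. For sign descent it gives the $\ell_1$ norm of the gradient, as in Bernstein et al. (2018). We show that each rank-one component of the adapter contributes positively to the pairing, so that the components cannot cancel.

### A.1 Properties of Adam

By Cauchy–Schwarz, $|m_t(x)|\le U\sigma_t(x)$ for all $t$, where $U^2=(1-\beta_2)^{-1}(1-\beta_1^2/\beta_2)^{-1}$. For sign descent, $U=1$. This gives the standard fact that Adam directions are bounded by $U$.

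**Lemma 1.** *Let $u_t$ be the coordinatewise Adam directions of vectors $G_1,G_2,\dots$*

*(a) In each coordinate, $u_2\operatorname{sign}(G_1)\ge-\vartheta$. If $G_1=0$, then $u_2=\vartheta\operatorname{sign}(G_2)$.*

*(b) Let $t\le T$. Suppose $|G_k-\alpha_kg|_1\le\varepsilon$ for all $k\le t$, where $0\le\alpha_k\le\Lambda$ and $\alpha_t\ge1/\Lambda$. Put $\theta=m_t(\alpha)/\sigma_t(\alpha)$. Then, with $C=C(T,\Lambda,\beta_1,\beta_2)$,*
$$\sum_j|g_j|\,|u_{t,j}-\theta\operatorname{sign}g_j|\le C\varepsilon,\qquad G_t\cdot u_t\ge(1-\beta_1)\Lambda^{-3}|g|_1-C\varepsilon.$$

*(c) For every $T$,*
$$\sum_{t\le T}\big||G_t|_1-G_t\cdot u_t\big|\le\frac{2U}{(1-\sqrt{\beta_2})^2}\sum_{t<T}|G_{t+1}-G_t|_1.$$

*Proof.* For (a), we have $m_2(x)\operatorname{sign}(x_1)\ge-|x_2|/(1+\beta_1)$ and $\sigma_2(x)\ge|x_2|/\sqrt{1+\beta_2}$. The case $x_1=0$ follows by substitution.

The map $m_t$ is linear and $\sigma_t$ is a seminorm. So if $u$ is the Adam direction of $x$, every other sequence $x'$ satisfies
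$$|\sigma_t(x')u-m_t(x')|=|(\sigma_t(x')-\sigma_t(x))u+m_t(x-x')|\le2U\sigma_t(x-x').\tag{2}$$

For (b), apply (2) in coordinate $j$ with $x'_k=\alpha_kg_j$. Bound the right side by $2U\sum_k|G_{k,j}-\alpha_kg_j|$, sum over $j$, and divide by $\sigma_t(\alpha)\ge\sqrt{1-\beta_2}/\Lambda$. This gives the first bound. The second follows from $G_t\cdot u_t\ge\alpha_t\,g\cdot u_t-U\varepsilon$ and $\theta\ge(1-\beta_1)/\Lambda^2$.

For (c), let $x'$ be constant and equal to $x_t$. Then (2) gives
$$\big||x_t|-x_tu\big|\le2U\sum_{k\le l<t}\beta_2^{(t-k)/2}|x_{l+1}-x_l|.$$
Sum over $t$ and over the coordinates. ∎

### A.2 The first step from a random initialization

The first Adam direction is the sign of a Gaussian vector. Such signs are also used to approximate the cut norm (Alon and Naor, 2006). Here we need a bound that holds with probability close to one.

**Lemma 2.** *Let $K$ satisfy $\|K\|_F\le1$ and the inequalities of Assumption 2, and let $\xi\sim\mathcal N(0,I_n)$. For each $\rho\in(0,1)$ there is $R=R(\gamma,\Gamma,\rho)$ such that, with probability at least $1-5\rho$,*
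$$R^{-1}\le\frac{|K\xi|_1}{\sqrt n}\le R,\qquad\frac{|K^\top\operatorname{sign}(K\xi)|_1}n\ge R^{-1}.$$

*Proof.* If $|z|_2\le1$, then $|Kz|_4^4\le\Gamma/n$. Hölder's inequality $|x|_2^3\le|x|_1|x|_4^2$ gives
$$|Kz|_1\ge\sqrt{n/\Gamma}\;|Kz|_2^3,\tag{3}$$
and the same holds for $K^\top$. Let $f(x)=|Kx|_1/\sqrt n$, and let $z_1$ be a top right singular vector of $K$. By (3), $f(z_1)\ge\gamma':=\min(1,\gamma^3/\sqrt\Gamma)$.

Let $\Pi$ project onto the top $k$ right singular vectors, with $k$ chosen below and $\Pi=I$ if $k\ge n$. Then $\|K(I-\Pi)\|_{\rm op}\le k^{-1/2}$. Put $\xi'=\Pi\xi$ and $\xi''=\xi-\xi'$, which are independent.

With $z=\operatorname{sign}(Kz_1)/\sqrt n$ we have $f(\xi')\ge|z^\top K\Pi\xi|$. The variable inside the absolute value is a centered Gaussian with standard deviation at least $z^\top Kz_1\ge\gamma'$. Hence $f(\xi')\ge\gamma'\rho$ with probability at least $1-\rho$. The same argument applies to $f(\xi)$. Also $\mathbb Ef(\xi)\le1$, so $f(\xi)\le1/\rho$ with probability at least $1-\rho$. This proves the first claim.

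Next let $Y=f(\xi)-f(\xi'')$ and $x_j=(K\xi')_j/\sqrt n$. Let $\varsigma_j$ be the standard deviation of $(K\xi'')_j/\sqrt n$, so that $\sum_j\varsigma_j\le\|K\|_F\le1$. For a standard normal $\zeta$, symmetry gives
$$\mathbb E|x+\varsigma\zeta|-\mathbb E|\varsigma\zeta|=\mathbb E(|x|-\varsigma|\zeta|)_+\ge\frac{|x|}2\,\mathbb P\Big(\varsigma|\zeta|\le\frac{|x|}2\Big)\ge\frac{c_1x^2}{|x|+\varsigma},$$
where $c_1>0$ is an absolute constant. Sum over $j$ and apply Cauchy–Schwarz. Whenever $f(\xi')\ge\gamma'\rho$, this yields
$$\mathbb E[Y\mid\xi']\ge\frac{c_1f(\xi')^2}{f(\xi')+1}\ge2y_0,\qquad y_0:=\frac{c_1(\gamma'\rho)^2}4.$$

As a function of $\xi''$, the variable $Y$ is $2k^{-1/2}$-Lipschitz. By the Gaussian Poincaré inequality, its conditional variance is at most $4/k$. Take $k=\lceil4/(\rho y_0^2)\rceil$. By Chebyshev's inequality, $Y\ge y_0$ outside a further event of probability $\rho$. By Markov's inequality, $|\xi'|_2\le\sqrt{k/\rho}$ outside one more such event.

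Finally, $g=K^\top\operatorname{sign}(K\xi)/\sqrt n$ is a subgradient of the convex function $f$ at $\xi$, so $Y\le g\cdot\xi'$. Therefore $|g|_2\ge y_0\sqrt{\rho/k}$. Inequality (3) for $K^\top$ gives $|g|_1/\sqrt n\ge|g|_2^3/\sqrt\Gamma$, which proves the second claim. ∎

### A.3 Rescaled dynamics

Put $a_i=\kappa A_{i:}^\top$, $b_i=B_{:i}$, $c_A=\kappa\eta_A$ and $c_B=\eta_B$. Define
$$[a]=\frac{\|a^\top Z\|}\kappa\le\|a\|,\qquad H(X)=-\frac{D(X)Z^\top}{nN\kappa},\qquad H=H(0)=-\frac Kn.$$
Thus $[a_i]$ is the norm of row $i$ of $Z_A$, and $\|Z_B\|\le\sum_i\|b_i\|[a_i]$. The negative gradients in $b_i$ and $a_i$ are $H(Z_B)a_i$ and $H(Z_B)^\top b_i$. Adam is scale invariant, so $a_i$ and $b_i$ follow Adam with rates $c_A$ and $c_B$.

Since $b^\top H(X)a=-\langle D(X),ba^\top Z/\kappa\rangle$, we have
$$|b^\top H(X)a|\le\|D(X)\|\,\|b\|\,[a],\qquad|H(X)a|_1\le\|D(X)\|\,[a],\qquad|H(X)^\top b|_1\le\|D(X)\|\,\|b\|.\tag{4}$$
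The last two bounds follow from the first by testing against sign vectors. The same bounds hold for $H(X)-H(X')$, with $D(X)-D(X')$ on the right.

We drop the component index $i$ where possible. Each step changes an entry of $a$ by at most $Uc_A$ and an entry of $b$ by at most $Uc_B$. Hence
$$[a_t]\le[a_0]+Utc_A,\qquad\|b_t\|\le\|b_0\|+Utc_B.\tag{5}$$
One of $[a_0]$ and $\|b_0\|$ is zero, and the other has second moment one. So $c_A,c_B=O(1)$ implies stability and $\delta_t^1,\delta_t^2=O(1)$.

To treat both initializations at once, let $p$ denote the factor that starts at zero and $q$ the random factor:

| | $\nu$ | $\mu$ | $p$ | $q$ | $J(X)$ | $d$ |
|---|---|---|---|---|---|---|
| `Init[1]` | $c_B$ | $c_A$ | $b/\nu$ | $a$ | $H(X)$ | $s$ |
| `Init[2]` | $c_A$ | $c_B$ | $a/\nu$ | $b$ | $H(X)^\top$ | $n$ |

In both cases $p_0=0$ and $q_0=\sqrt{n/d}\,\xi$, with $\xi$ standard Gaussian. Let $w_t$ and $u_t$ be the Adam directions of the sequences
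$$P_k=J(Z_B^{k-1})\,q_{k-1},\qquad Q_k=J(Z_B^{k-1})^\top p_{k-1}.$$
Write $J=J(0)$, $h=P_1=Jq_0$ and $w=\operatorname{sign}h$. Then $Q_1=0$, and the dynamics read
$$p_1=w,\qquad p_t=p_{t-1}+\tau w_t\quad(t\ge2),$$
$$q_1=q_0,\qquad q_2=q_0+\mu u_2,\qquad q_t=q_{t-1}+\tau\mu u_t\quad(t\ge3).$$

Put $\ell_j=\sqrt n\,|J_{j:}|_2$ and $I=\{j:\sqrt d\,|h_j|\le\sqrt\mu\,\ell_j\}$. Let $\mathcal E$ be the event that all $r$ components satisfy
$$[a_0],\|b_0\|\le R,\qquad R^{-1}\le\sqrt d\,|h|_1\le R,\qquad|J^\top w|_1\ge R^{-1},\qquad\sum_{j\in I}\ell_j\le R\sqrt\mu.\tag{6}$$
We can choose $R=R(\gamma,\Gamma,r,\rho)\ge1$ so that $\mathbb P(\mathcal E)\ge1-\rho$. The middle two conditions follow from Lemma 2 applied to $nJ$. The other two follow from Markov's inequality. For the last one, note that $\sum_j\ell_j\le n\|J\|_F\le1$ and $\sqrt d\,h_j\sim\mathcal N(0,\ell_j^2)$, so $\mathbb E\sum_{j\in I}\ell_j\le\sqrt\mu$.

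### A.4 Proof of Theorem 1

**Part (a).** Take $\rho=1/2$. We first show that stability forces $c_A=O(1)$.

Under `Init[2]`, we have $a_1=c_Aw$. On $\mathcal E$, (4) gives $[w]\ge|Hw|_1\ge1/R$. Thus $\|Z_A^1\|\ge c_A/R$ with probability at least $1/2$, whatever the value of $c_B$.

Under `Init[1]`, consider the following event for the first component:
$$|H^\top w|_1\ge1/R,\qquad\omega(\|Z_B^1\|)\le1/(2R).\tag{7}$$
On this event, (4) gives $|Q_2|_1\ge1/(2R)$. By Lemma 1(a) and (4),
$$\vartheta|Q_2|_1=w^\top H(Z_B^1)u_2\le2[u_2].$$
So the first row of $Z_A^2-Z_A^1$ has norm at least $\vartheta c_A/(4R)$. It remains to bound the probability of (7) from below. Since $\|Z_B^1\|\le c_B\sum_i[a_{i,0}]$, the event $\mathcal E$ implies (7) whenever $c_B\le c_0$, where $c_0$ is chosen with $\omega(rRc_0)\le1/(2R)$.

Now let $N$ be bounded and $c_B$ unrestricted, still under `Init[1]`. On $\mathcal E$,
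$$\|Z_B^1\|\ge-\langle D,Z_B^1\rangle\ge c_B|h|_1\ge\frac{c_B}{R\sqrt N},$$
so stability forces $c_B=O(1)$. Project each $\xi_i$ onto the column space of $Z$. The length of the projection bounds $[a_{i,0}]$, while $w$ depends only on its direction. Lengths and directions are independent, and the dimension is at most $N$. For any fixed threshold, all $r$ lengths therefore fall below it with probability bounded away from zero, independently of the first condition in (7). So (7) again has probability bounded away from zero.

In all cases covered by the efficiency claim, we now have $c_A,c_B=O(1)$. By (5), $\|\delta_3^1\|=O(c_Ac_B)$ under `Init[1]`, and $\|\delta_3^2\|=O(c_Ac_B)$ under `Init[2]`. Efficiency therefore requires $c_Ac_B=\Omega(1)$, so both factors are $\Theta(1)$. Equal rates are excluded because $\kappa\ge\sqrt n$.

**Parts (b) and (c).** Work on $\mathcal E$. Error terms for vectors are measured in $\ell_1$. The implicit constants and $c'>0$ do not depend on $n,\mu,\nu$ or $\tau$.

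We will take $\mu\le1$ to be a small constant. By (5) and (6), $\|Z_B^t\|\le C_1\nu$ for $t\le T$, with $C_1$ depending only on $r,R,U,T$. Given $\mu$, choose $\nu>0$ with $\omega(C_1\nu)\le\mu^2$. Then (4) gives
$$P_k=h+J(q_{k-1}-q_0)+O(\mu^2),\qquad Q_k=J^\top p_{k-1}+O(\mu^2).\tag{8}$$
It also gives $|Jx|_1,|J^\top x|_1\le|x|_\infty$ for all $x$.

We claim that, for small enough $\mu$, every component satisfies
$$P_t\cdot w_t\ge c'\mu,\quad Q_t\cdot u_t\ge c'\quad(3\le t\le T),\qquad\quad p_t^\top Jq_t\ge c'\mu\quad(2\le t\le T).\tag{9}$$

The claim implies the theorem. For $t\ge3$, the two quantities $-\langle D_{t-1},\delta_t^i\rangle$ equal $\tau\nu\sum P_t\cdot w_t$ and $\tau\nu\mu\sum Q_t\cdot u_t$ in some order, where the sums run over components. Each is at least $c'\mu\nu\tau$. Since $\|D_{t-1}\|\le2$, we get $\|\delta_t^i\|\ge c'\mu\nu\tau/2$ on $\mathcal E$. Together with the upper bounds after (5), this proves efficiency. Integrating the gradient along the segment from $0$ to $Z_B^t$ gives
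$$\mathcal L_t-\mathcal L_0=-\nu\sum p_t^\top Jq_t+O(\nu\mu^2)\le-c'\mu\nu/2.$$

We prove (9) in three cases. Cases I and II give (b), and Cases I and III give (c).

*Case I: $d$ is bounded and $\tau\le1$.* Here the constants may depend on the bound for $d$. By (8), $P_k=h+O(\mu)$. Lemma 1(b) with $\alpha_k=1$ gives
$$\sum_j|h_j|\,|w_{k,j}-w_j|=O(\mu),\qquad P_k\cdot w_k\ge c'.$$
Split the coordinates according to $I$ and use (6):
$$|J^\top(w_k-w)|_1\le\sum_j\ell_j|w_{k,j}-w_j|\le(U+1)R\sqrt\mu+\sqrt{d/\mu}\;O(\mu)=O(\sqrt\mu).$$
Hence $Q_k=(1+(k-2)\tau)J^\top w+O(\sqrt\mu)$ for $k\ge2$, while $Q_1=0$. Lemma 1(b) with $g=J^\top w$ gives $Q_t\cdot u_t\ge c'$ for all $2\le t\le T$. Finally,
$$p_t^\top Jq_t=p_t\cdot h+O(\mu)\ge|h|_1-O(\mu).$$
This proves (9), with its first two bounds valid at $t=2$ as well.

*Case II: $d\to\infty$ and $\tau\le\tau_0:=\mu$.* Once $d\ge\mu^{-4}$, we have $|h|_1=O(\mu^2)$. Since $u_2=\vartheta\operatorname{sign}Q_2$, equations (6) and (8) give
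$$|Ju_2|_1\ge w^\top Ju_2\ge\vartheta/R-O(\mu^2)\ge\vartheta/(2R).\tag{10}$$
This bound does not use $\tau\le\mu$.

Next, $\tau\le\mu$ gives $|p_k-w|_\infty=O(\mu)$ for $k\ge1$, and $|q_k-q_0-\mu u_2|_\infty=O(\mu^2)$ for $k\ge2$. So (8) becomes
$$Q_k=\mathbf 1_{k\ge2}\,J^\top w+O(\mu),\qquad P_k/\mu=\mathbf 1_{k\ge3}\,Ju_2+O(\mu).$$
Lemma 1(b), applied to these two sequences, gives the first two bounds in (9). The third follows from (10) and $p_t^\top Jq_t=\mu\,w^\top Ju_2+O(\mu^2)$.

*Case III: $d\to\infty$, $J$ has rank one, $\vartheta<1$ and $\tau\le1$.* Write $J=xz^\top$ with $|x|_1=1$, choosing the signs so that $z\cdot q_0>0$. Then $w=\operatorname{sign}x$ and $J^\top w=z$, so $R^{-1}\le|z|_1\le1$. Define
$$\chi_k=x\cdot p_k,\qquad\psi_k=z\cdot(q_k-q_0)/\mu.$$
Both are at most $UT$. For $d\ge\mu^{-4}$, (8) reads
$$Q_k=\chi_{k-1}z+O(\mu),\qquad P_k/\mu=\psi_{k-1}x+O(\mu).$$
The initial values are $\chi_0=\psi_0=\psi_1=0$ and $\chi_1=1$. Lemma 1(a) gives $\chi_2\ge1-\vartheta$, and (10) gives $\psi_2\ge\vartheta/(2R)$.

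Let $t\ge3$, and suppose that both sequences are nondecreasing from index $2$ to index $t-1$. Apply Lemma 1(b) with $\Lambda=\max(UT,(1-\vartheta)^{-1},2R/\vartheta)$. It gives the first two bounds in (9) at step $t$, as well as $x\cdot w_t>0$ and $z\cdot u_t>0$. So both sequences increase at step $t$, and the induction continues. Finally, $p_t^\top Jq_t=\mu\chi_t\psi_t+O(\mu^2)$ gives the third bound. ∎

### A.5 Proof of Theorem 2

By convexity,
$$\varepsilon\le-\langle D,Z_B^t\rangle=\sum_ib_{i,t}^\top Ha_{i,t}.\tag{11}$$
If $\|Z_A^t\|\le M$, then (4) and (5) bound the right side by $rMUt\eta_B$. This proves the second claim.

For the first claim, let $\Sigma=ZZ^\top/N$. It has trace $n$ and operator norm $n/s$. The matrix $A_0\Sigma A_0^\top$ has mean $I_r$, and each of its entries has variance at most $2\|\Sigma\|_F^2/n^2\le2/s$. Also $\mathbb E\,n|Ha_{i,0}|_2^2\le1/s$. So, with probability tending to one, all $r$ singular values of $Z_A^0/\sqrt N$ are at least $3/4$, and $\sqrt n\,|Ha_{i,0}|_2\le s^{-1/4}$ for every $i$.

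Put $\Delta=Ut\kappa\eta_A$, so that $[a_{i,t}-a_{i,0}]\le\Delta$. If $\Delta\le1/(4\sqrt r)$, the singular values of $Z_A^t/\sqrt N$ are at least $1/2$. In that case
$$\sum_i\|b_{i,t}\|^2\le4\|Z_B^t\|^2\le4M^2,$$
and (11) gives $\varepsilon\le2rM(s^{-1/4}+\Delta)$. For large $n$, we conclude that
$$\Delta\ge\min\Big(\frac1{4\sqrt r},\frac\varepsilon{4rM}\Big).$$
This argument does not use how $B_t$ was obtained. ∎

### A.6 Proofs of Proposition 3 and Corollary 1

**Proposition 3.** Perturb one preactivation of a regular network by $X$ with $\|X\|\le\varepsilon\le1$. For later use, also allow the subsequent weight matrices to change by at most $\varepsilon$ in operator norm. By induction along the forward pass, all later activations and preactivations change by $O(\varepsilon)$. Hence so does $V^{L+1}$.

The backward pass is $D^l=\phi'(\bar Z^l)\odot V^{l+1}$ and $V^l=W_l^\top D^l$. Since $\phi'$ is bounded and Lipschitz, the change in $\phi'(\bar Z^l)$ has mean fourth power $O(\varepsilon^2)$. By Cauchy–Schwarz, its entrywise product with the pretrained $V^{l+1}$ has norm $O(\sqrt\varepsilon)$. The changes therefore satisfy
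$$\|\Delta D^l\|\le C\|\Delta V^{l+1}\|+C\sqrt\varepsilon,\qquad\|\Delta V^l\|\le C\|\Delta D^l\|+C\varepsilon.$$
Backward induction gives $\|\Delta D^l\|=O(\sqrt\varepsilon)$ down to the perturbed layer. This proves Assumption 1, where we may set $\omega=\infty$ beyond $1$.

For the second statement, $\|K\|_F=\sqrt s\,\|DZ^\top/N\|\le1$. Thus $s=O(1)$ and $\|K\|_F=\Omega(1)$. The nuclear norm of $K$ is at most $\sqrt s$, so $\|K\|_{\rm op}\ge\|K\|_F^2/\sqrt s=\Omega(1)$. Finally,
$$|K_{j:}|_2\le\|D_{j:}\|/\sqrt n,\qquad|K_{:j}|_2\le\sqrt{s/n}\,\|Z_{j:}\|,$$
and Jensen's inequality gives the two fourth-power bounds. ∎

**Corollary 1.** Intersect the events $\mathcal E$ of all adapters, each taken with failure probability $\rho/L$. Since $\|Z^l\|,\|D^l\|=\Theta(1)$, normalizing a layer changes only constants.

For $t\le T$, the first adapter has output of norm $O(\nu)$. Every later adapter satisfies
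$$\|B_tA_t\|_{\rm op}\le\frac n\kappa\sum_i\|b_{i,t}\|\,\|a_{i,t}\|=O(\nu).$$
By the preceding proof, each adapter has $\|Z_t-Z\|=O(\nu)$ and $\|D_t-D\|=O(\sqrt\nu)$, where $Z_t$ is its current input. Its gradients are now governed by $H_t=-D_tZ_t^\top/(nN\kappa)$, and
$$|b^\top(H_t-H)a|\le C\|b\|\,\|a\|\big(\|D_t-D\|+\sqrt s\,\|Z_t-Z\|\big)=O(\sqrt\nu)\,\|b\|\,\|a\|.$$
The last step holds because either $Z_t=Z$ or $s=O(1)$.

Under `Init[2]` we have $\|p_t\|,\|q_t\|=O(1)$, so (8) holds for all adapters once $\nu$ is small enough. The first step is the same as with a single adapter. Case II therefore gives (9) for each adapter, and pairing with $D_{t-1}$ gives the lower bounds. The upper bounds follow from $\|a^\top Z_t\|\le C\kappa\|a\|$. ∎

### A.7 Proofs of Propositions 1 and 2

We use Gordon's (1985) inequalities. Let $G$ be a standard Gaussian $n\times N$ matrix, let $g\sim\mathcal N(0,I_n)$, and let $\mathcal T$ be a compact subset of the unit sphere of $\mathbb R^n$. Then
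$$\mathbb E\|G\|_{\rm op}\le\sqrt n+\sqrt N,\qquad\mathbb E\min_{|z|_2=1}\max_{x\in\mathcal T}x^\top Gz\ge\mathbb E\max_{x\in\mathcal T}g\cdot x-\sqrt N.$$
Both random variables are 1-Lipschitz in $G$, so each has variance at most one.

Take $\mathcal T=\{\pm n^{-1/2}\}^n$, and note that $\sqrt{2/\pi}-1/2>1/4$. The factor that rescales $G$ to $Z$ tends to one in probability. So, with probability tending to one,
$$\|Z\|_{\rm op}\le2\sqrt n,\qquad|Zz|_1\ge\tfrac n4|z|_2\quad\text{for all }z\in\mathbb R^N.\tag{12}$$
In particular, $N/4\le s\le N$.

In model (1), $D(X)=ve$, where $e=v^\top X/n-y$. Thus $D(\cdot)$ is 1-Lipschitz and $\|D\|=1$. The matrix $K$ is a multiple of $v\,yZ^\top$, and (12) gives $\|K\|_{\rm op}\ge1/8$. Its rows have equal norms, so $\sum_j|K_{j:}|_2^4\le1/n$. The vector $Gy^\top/\sqrt N$ is standard Gaussian and $\|Z\|_{\rm op}\ge\sqrt n$, so $\sum_j|K_{:j}|_2^4\le4/n$ with probability tending to one. Both assumptions therefore hold with absolute constants. We condition on such a $Z$.

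**Proposition 1.** Replace $B_t$ by $vv^\top B_t/n$. This leaves the loss unchanged, and the norm of the adapter output becomes the norm of the prediction. That norm is at most $2$ whenever $\mathcal L_t\le1/2$. The proof of the first bound in Theorem 2 applies to any matrix $B_t$. Hence $\mathcal L_t\le1/2-\varepsilon$ implies $t\ge c/(\kappa\eta_A)=\Omega(\sqrt N)$. ∎

**Proposition 2.** Take the constants of Theorem 1(b) for horizon $3$ and failure probability $\rho/2$. On $\mathcal E$, we have $\mathcal L_2\le1/2-c$ for every $\tau\le\tau_0$. Fix $S\ge1$ and run for $T=\lceil S/\tau\rceil$ steps. Below, $C$ and $C'$ are independent of $S,\tau,n$, while $C_S$ may also depend on $S$.

For $t\le T$ we have $[a_t],\|b_t\|\le C(1+\tau t)$, and hence $\|D_t\|\le C_S$. For $t\ge3$, each entry of $a$ and $b$ moves by at most $C\tau$. Thus $\|Z_B^t-Z_B^{t-1}\|\le C_S\tau$ and $\|\delta_t^3\|\le C\tau^2$. Since $D(\cdot)$ is 1-Lipschitz,
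$$\mathcal L_t-\mathcal L_{t-1}\le\langle D_{t-1},\delta_t^1+\delta_t^2\rangle+C_S\tau^2\qquad(3\le t\le T).$$

By (4), each of the $2r$ negative gradient sequences satisfies $|G_t|_1\le C_S$ for all $t\le T$, and $|G_{t+1}-G_t|_1\le C_S\tau$ for $t\ge3$. Its total variation is therefore at most $C_S$. Sum the last display, apply Lemma 1(c), and discard the $\ell_1$ norms of the gradients in $b_i$. For $2\le t'\le T$, we obtain
$$\mathcal L_{t'}+\tau c_A\sum_{t=2}^{t'-1}\sum_i|H(Z_B^t)^\top b_{i,t}|_1\le\mathcal L_2+C_S\tau\le\frac{1-c}2,\tag{13}$$
provided that $\tau$ is small enough given $S$.

Let $e_t$ be the residual, and put $\chi_{i,t}=v\cdot b_{i,t}/n$. By (13), $\|e_t\|\le1-c/2$ for $2\le t\le T$. So the prediction $\sum_i\chi_{i,t}(Z_A^t)_{i:}$ has norm at least $c/2$, which gives
$$\sum_i|\chi_{i,t}|\ge\frac c{2C(1+\tau t)}.$$
By (12) and $\kappa\le2n/\sqrt N$,
$$|H(Z_B^t)^\top b_{i,t}|_1=|\chi_{i,t}|\,\frac{|Ze_t^\top|_1}{N\kappa}\ge\frac{|\chi_{i,t}|\,\|e_t\|}8.$$
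Substitute both bounds into (13) with $t'=T$, and use $\mathcal L_T\ge0$:
$$\sum_{t=2}^{T-1}\frac\tau{1+\tau t}\,\|e_t\|\le C'.$$
The weights in this sum add up to at least $\log((1+S)/3)$. Choose $S$ so that this exceeds $C'/\sqrt{2\varepsilon}$, and then choose $\tau$ as required for (13). Some $t<T$ then has $\|e_t\|\le\sqrt{2\varepsilon}$, that is, $\mathcal L_t\le\varepsilon$. None of these choices depends on $n$ or $N$. ∎
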